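# A Short Complexity Proof for a Kernel-Based Interior-Point Algorithm for Monotone Symmetric Cone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Kheirfam proposed an interior-point algorithm for monotone linear complementarity problems over a symmetric cone of rank $r$, based on a kernel function with two parameters. For suitable parameters and a strictly feasible start near the central path, it needs $O(\sqrt r\log r\log\frac r\epsilon)$ iterations with large updates and $O(\sqrt r\log\frac r\epsilon)$ iterations with small updates. We give a short proof of these bounds for the same algorithm and step size, with a smaller constant. The proof compares the new scaled iterate, eigenvalue by eigenvalue, with a point that shares a Jordan frame with the old one. It uses no majorization, Peirce decomposition or differentiation of spectral functions.

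**Keywords** Monotone linear complementarity problem · Interior-point algorithms · Kernel functions · Euclidean Jordan algebra · Law of inertia

**Mathematics Subject Classification (2020)** 90C51 · 90C33

## 1 Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with the trace inner product and cone of squares $\mathcal K$. Let $\bar q\in\mathcal J$, and let $M$ be a linear map on $\mathcal J$ with $\langle z,Mz\rangle\ge0$ for all $z$. The monotone symmetric cone linear complementarity problem asks for $x,s\in\mathcal K$ with

$$s=Mx+\bar q,\qquad x\circ s=0.\tag{SCLCP}$$

Primal-dual interior-point methods (IPMs) over symmetric cones go back to Nesterov and Todd [14], and their Jordan-algebraic treatment to Faybusovich [7]. Peng et al. [15] improved the complexity of large-update IPMs by replacing the logarithmic barrier with self-regular functions. Bai et al. [3] gave a general scheme of analysis for eligible kernel functions in linear optimization. Vieira [17] carried this scheme to symmetric cones, Lesaja and Roos [12] to the monotone SCLCP, and Lesaja et al. [13] to Cartesian $P_*(\kappa)$ problems. Kheirfam [11] applied it to a kernel with a doubly exponential trigonometric barrier term and obtained the two bounds stated in the abstract.

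The hard part of this scheme is to show that a damped step decreases the barrier function $\Psi$. The scaled directions $d_x$ and $d_s$ need not share a Jordan frame with the scaled iterate $v$, and the proofs known to us deal with this in two stages. First, $\Psi$ at the new scaled iterate $v_+$ is bounded by the average of $\Psi(v+\alpha d_x)$ and $\Psi(v+\alpha d_s)$. This rests on a log-majorization theorem; see [17], and Tao et al. [16] for a direct proof of that theorem. Second, the average is differentiated twice with respect to $\alpha$ and estimated through Peirce decompositions.

We avoid both stages by comparing $v_+$ with the midpoint $m=v+\frac\alpha2(d_x+d_s)$. This point has the same Jordan frame as $v$, so $\Psi(m)$ is estimated by Taylor's formula in one variable. Each eigenvalue of $v_+$ is at most the corresponding eigenvalue of $m$, and the differences of their squares add up to exactly $\frac{\alpha^2}4\|d_x-d_s\|^2$. Thus passing from $m$ to $v_+$ costs only a second-order term.

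For the nonnegative orthant, this use of $d_x+d_s$ and $d_x-d_s$ is familiar from full-step methods such as Darvay's [5]. For matrices, the eigenvalue comparison is the arithmetic-geometric mean inequality of Bhatia and Kittaneh [4]; see also [1]. Our contribution is to derive it in a few lines in every Euclidean Jordan algebra and to build the analysis on it. We recover the explicit iteration bounds of [11] for all admissible parameters, with $1152$ in place of the constant $3072$. The only Jordan-algebraic results we quote are the textbook facts listed in Section 2 and the existence of the scaling point, which is needed to define the algorithm.

Section 2 proves the eigenvalue comparison. Sections 3 and 4 describe the search directions and the algorithm. Section 5 contains the estimates for the kernel function, and Section 6 analyzes one step. The iteration bounds are proved in Section 7, and Section 8 concludes.

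## 2 Euclidean Jordan Algebra

We use the following facts from Chapters II and III of [6]. Every $x\in\mathcal J$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_i(x)c_i$, where $c_1,\dots,c_r$ is a Jordan frame, whose sum is the identity $e$. The eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_r(x)$ depend continuously on $x$, and $\|x\|^2=\langle x,x\rangle=\sum_i\lambda_i(x)^2$. A real function $\phi$ acts by $\phi(x)=\sum_i\phi(\lambda_i(x))c_i$. The element $x$ is invertible when no eigenvalue is zero.

The cone $\mathcal K$ is convex and consists of the elements with nonnegative eigenvalues. We write $x\succeq y$ if $x-y\in\mathcal K$, and $x\succ0$ if all eigenvalues of $x$ are positive.

The quadratic representation is $P(u)z=2u\circ(u\circ z)-u^2\circ z$. For $u\succ0$, the map $P(u)$ is self-adjoint, has inverse $P(u^{-1})$, and maps $\operatorname{int}\mathcal K$ onto itself. Moreover, $P(u^{1/2})^2=P(u)$ and $P(u^{-1/2})u=e$. If $z$ is invertible, then so is $P(u)z$, and

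$$(P(u)z)^{-1}=P(u^{-1})z^{-1}.\tag{1}$$

Let $n_+(z)$ be the number of positive eigenvalues of $z$. The first lemma consists of Sylvester's law of inertia [9, 10] and a standard consequence. We include the proof.

**Lemma 1** *Let $y,z\in\mathcal J$.*

(i) *If $u\succ0$, then $n_+(P(u)z)=n_+(z)$.*

(ii) *If $y\preceq z$, then $n_+(y)\le n_+(z)$.*

*Proof* (i) If $z$ is invertible, then $P((1-t)e+tu)z$ is invertible for $0\le t\le1$. No eigenvalue changes sign along this path, so the claim holds. For general $z$ and small $\eta>0$, the element $z-\eta e$ is invertible, and continuity of the eigenvalues gives

$$n_+(P(u)z)\le n_+(P(u)(z-\eta e))=n_+(z-\eta e)=n_+(z).$$

Applying this to $u^{-1}$ and $P(u)z$ gives the reverse inequality.

(ii) Put $y'=y-\eta e$, with $\eta>0$ so small that $n_+(y')=n_+(y)$. Then $u=z-y'\succ0$ and $P(u^{-1/2})z=P(u^{-1/2})y'+e$. Adding $e$ raises every eigenvalue by one, so (i) gives $n_+(z)\ge n_+(y')$. □

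**Lemma 2** *Let $y,u_1,u_2\succ0$, and put*

$$a=P(u_1)P(u_2)y,\qquad b=P(u_1^{-1})P(u_2^{-1})y,\qquad m=\tfrac12(a+b).$$

(i) *$\lambda_i(y)\le\lambda_i(m)$ for all $i$.*

(ii) *If $a,b\succeq t_0e$ with $t_0>0$, then $\lambda_i(y)\ge t_0$ for all $i$.*

(iii) *$\|m\|^2-\|y\|^2=\frac14\|a-b\|^2$.*

*Proof* Let $t>0$. By (1), $b-t^2a^{-1}=P(u_1^{-1})P(u_2^{-1})(y-t^2y^{-1})$. Hence Lemma 1(i) gives

$$\#\{i:\lambda_i(y)>t\}=n_+(b-t^2a^{-1}).\tag{2}$$

The scalar inequality $\lambda+t^2/\lambda\ge2t$, applied to the eigenvalues of $a$, shows that $b-t^2a^{-1}\preceq2(m-te)$. By (2) and Lemma 1(ii), $m$ has at least as many eigenvalues above $t$ as $y$ has. Since $t>0$ is arbitrary, (i) follows.

Under the hypothesis of (ii), $b-t^2a^{-1}\succeq(t_0-t^2/t_0)e\succ0$ for $0<t<t_0$. So the count in (2) equals $r$ for all such $t$, which proves (ii).

Finally, self-adjointness gives $\langle a,b\rangle=\|y\|^2$, which is equivalent to (iii). □

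## 3 The Central Path

A pair $(x,s)$ is strictly feasible if $x,s\succ0$ and $s=Mx+\bar q$. The central path consists of the strictly feasible pairs with $x\circ s=\mu e$ for some $\mu>0$.

For $x,s\succ0$ there is a unique $w\succ0$ with $x=P(w)s$, the Nesterov–Todd scaling point (Lemma 3.2 in [8]). Given $\mu>0$, define $v\succ0$ by

$$x=\sqrt\mu\,P(w^{1/2})v,\qquad s=\sqrt\mu\,P(w^{-1/2})v.\tag{3}$$

For a kernel function $\psi$, the distance from the central path is measured by

$$\Psi(v)=\sum_{i=1}^r\psi(\lambda_i(v)),\qquad\delta(v)=\tfrac12\|\psi'(v)\|.$$

With $\overline M=P(w^{1/2})MP(w^{1/2})$, the scaled search directions solve

$$d_s=\overline Md_x,\qquad d_x+d_s=-\psi'(v).\tag{4}$$

The map $\overline M$ is monotone. Hence $I+\overline M$ is invertible and (4) has a unique solution. Also $\langle d_x,d_s\rangle\ge0$, so

$$\max\{\|d_x\|,\ \|d_s\|,\ \|d_x-d_s\|\}\le\|d_x+d_s\|=2\delta(v).\tag{5}$$

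A step of size $\alpha$ leads to

$$x_+=\sqrt\mu\,P(w^{1/2})(v+\alpha d_x),\qquad s_+=\sqrt\mu\,P(w^{-1/2})(v+\alpha d_s),\tag{6}$$

and $s_+=Mx_++\bar q$ by (4). If $x_+,s_+\succ0$, we write $w_+$ and $v_+$ for the elements that (3) assigns to this pair, with the same $\mu$.

## 4 Algorithm

Fix $p,q\ge1$. The kernel function of [11] is defined for $t>0$ by

$$\psi(t)=\frac{t^2-1}2+\frac{\exp(p(f(t)-1))-1}{pq},\qquad f(t)=\exp\Big(\frac{4q}\pi\cot h(t)\Big),\qquad h(t)=\frac{\pi t}{1+t}.\tag{7}$$

For $\delta\ge0$ put

$$\gamma=1+\frac{\log(\pi(4\delta+1))}p,\qquad\sigma=\frac\pi{4q}\log\gamma,\qquad N(\delta)=2+2\pi\sigma+4q(1+\sigma^2)(1+p\gamma).$$

In this notation, the default step size of [11, Eq. 34] is

$$\tilde\alpha=\Big(1+\frac{16}\pi(4\delta+1)N(\delta)\Big)^{-1},\qquad\delta=\delta(v).\tag{8}$$

**Algorithm** (Generic IPM for SCLCP [11])

*Input:* $\epsilon>0$, $0<\theta<1$, $\tau\ge1$, and a strictly feasible pair $(x^0,s^0)$ with $\mu^0>0$ such that $\Psi(v^0)\le\tau$.

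Start from $(x,s,\mu)=(x^0,s^0,\mu^0)$. While $r\mu\ge\epsilon$, perform the following *outer iteration*.

1. Replace $\mu$ by $(1-\theta)\mu$ and compute $v$ from (3).
2. While $\Psi(v)>\tau$, perform an *inner iteration*: solve (4), replace $(x,s)$ by the pair (6) with $\alpha=\tilde\alpha$, and recompute $v$.

## 5 Properties of the Kernel Function

Logarithmic differentiation gives all the properties we need, without a third derivative.

**Lemma 3** *The function (7) has the following properties.*

(i) *$\psi(1)=\psi'(1)=0$ and $\psi''(1)=2+(1+p)q$.*

(ii) *$\psi''$ is decreasing and $\psi''>1$.*

(iii) *$-\psi'(t)\le t\psi''(t)$ and $\psi'(t)\le t$ for $t>0$, and $\psi'(t)\to-\infty$ as $t\to0$.*

*Proof* Put $\zeta=1/(1+t)$, $\xi=\cot h(t)=-\cot\pi\zeta$, and $k=4\zeta^2(1+\xi^2)$. Then $\xi'=-\pi k/4$ and $f'=-qkf$. Therefore

$$\psi'=t-B,\qquad\psi''=1+B\kappa,\tag{9}$$

where

$$B=kf\exp(p(f-1)),\qquad\kappa=-\frac{B'}B=\ell+qk(1+pf),\qquad\ell=-\frac{k'}k=2\zeta+2\pi\zeta^2\xi.\tag{10}$$

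At $t=1$ we have $\xi=0$ and $k=f=B=\ell=1$, which gives (i).

Euler's expansion $\pi\cot\pi\zeta=1/\zeta-\sum_{n\ge1}2\zeta/(n^2-\zeta^2)$ yields

$$\ell=\sum_{n\ge1}\frac{4\zeta^3}{n^2-\zeta^2}.$$

So $\ell$ is positive and decreasing in $t$. Since $k'=-\ell k$ and $f'=-qkf$, the positive functions $k$ and $f$ also decrease. By (10), $B$ and $\kappa$ are positive and decreasing. This proves (ii) and $\psi'(t)\le t$.

For $t\le1$ we have $f\ge1$ and $\zeta\ge\frac12$. Using $\sin^2h\le h=\pi t\zeta$, we get

$$k=\frac{4\zeta^2}{\sin^2h}\ge\frac2{\pi t}.$$

Hence $B\ge k\to\infty$ as $t\to0$. Also $t\kappa\ge2tk>1$, so $-\psi'\le B\le tB\kappa\le t\psi''$. For $t\ge1$ the inequality $-\psi'\le t\psi''$ holds because $\psi'\ge0$. □

By (i) and (ii), $\psi(t)\ge\frac12(t-1)^2$ and

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

These are the usual bounds for a strongly convex kernel (cf. [3]). Summing them over the eigenvalues gives

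$$\|v-e\|^2\le2\Psi(v)\le4\delta(v)^2.\tag{11}$$

**Lemma 4** *Let $\delta>0$, and let $t_0\in(0,1)$ be the unique solution of $\psi'(t_0)=-4\delta$. Then*

$$\psi''(t_0)\le1+(4\delta+1)N(\delta).$$

*Moreover, $N(\delta)$ is increasing and $N(\delta)/\delta$ is nonincreasing.*

*Proof* At $t_0$ we have $k,f\ge1$, so $\exp(p(f-1))\le B=t_0+4\delta\le4\delta+1$. Thus $f\le\gamma$ and $0\le\xi=\frac\pi{4q}\log f\le\sigma$. Since $\zeta\le1$, (10) gives $\kappa\le N(\delta)$, and (9) gives the first claim.

The function $N$ increases because $\gamma$ and $\sigma$ do. Differentiating with respect to $\delta$, we find $\delta\sigma'\le\delta\gamma'/\gamma\le1/(p\gamma)\le\frac12$. Together with $2\sigma\le1+\sigma^2$, this gives

$$\delta N'\le\pi+4q\sigma(1+p\gamma)+2q(1+\sigma^2)p\gamma\le\pi-2+4q(1+\sigma^2)(1+p\gamma)\le N.$$

Hence $(N/\delta)'\le0$. □

An update of $\mu$ replaces $v$ by $v/\sqrt{1-\theta}$. The two bounds used in [11] for its effect are

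$$\Psi_{\rm L}=\frac{2\tau+\theta r+\sqrt{8r\tau}}{2(1-\theta)},\qquad\Psi_{\rm S}=\frac{2+(1+p)q}{2(1-\theta)}\big(\theta\sqrt r+\sqrt{2\tau}\big)^2.$$

Both follow from the triangle inequality. The argument for the first is standard (cf. [2]).

**Lemma 5** *If $v\succ0$ and $\Psi(v)\le\tau$, then $\Psi(v/\sqrt{1-\theta})\le\overline\Psi:=\min\{\Psi_{\rm L},\Psi_{\rm S}\}$.*

*Proof* Let $\beta=1/\sqrt{1-\theta}$. From $\psi'(t)\le t$ we get $\psi(\beta t)\le\psi(t)+\frac12(\beta^2-1)t^2$. By (11), $\|v\|\le\sqrt r+\sqrt{2\tau}$. Hence

$$\Psi(\beta v)\le\tau+\frac{\theta(\sqrt r+\sqrt{2\tau})^2}{2(1-\theta)}\le\Psi_{\rm L}.$$

Next, for every $t>0$,

$$\psi(\beta t)\le\tfrac12\psi''(1)\beta^2\big(\theta+\sqrt{2\psi(t)}\big)^2.\tag{12}$$

If $\beta t\le1$, this follows from $\psi(\beta t)\le\psi(t)$. If $\beta t>1$, it follows from $\psi(\beta t)\le\frac12\psi''(1)(\beta t-1)^2$ and

$$\beta t-1\le\beta(\theta+t-1)\le\beta\big(\theta+\sqrt{2\psi(t)}\big).$$

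Summing (12) over the eigenvalues of $v$ and using the triangle inequality in $\mathbb R^r$ gives $\Psi(\beta v)\le\Psi_{\rm S}$. □

## 6 Analysis of the Algorithm

The step range and the decrease in the next theorem are those of Bai et al. [3] and Lesaja and Roos [12]. Here they follow directly from Lemma 2.

**Theorem 6** *Let $(x,s)$ be strictly feasible, with $\delta=\delta(v)>0$. Define $t_0$ by $\psi'(t_0)=-4\delta$, and put $L=\psi''(t_0)$. If $0<\alpha\le1/L$, then $(x_+,s_+)$ is strictly feasible and*

$$\Psi(v_+)\le\Psi(v)-\alpha\delta^2.$$

*Proof* By Lemma 3,

$$\psi''(t)\le L\quad\text{and}\quad-\psi'(t)\le Lt\qquad\text{for }t\ge t_0.\tag{13}$$

Since $\psi'(\lambda_r(v))\ge-2\delta$, we have $\lambda_r(v)>t_0$ and

$$2\delta\le\psi'(\lambda_r(v))-\psi'(t_0)\le L(\lambda_r(v)-t_0).$$

Thus $\lambda_r(v)-2\alpha\delta\ge t_0$. By (5), $d_x,d_s\succeq-2\delta e$, so

$$a:=v+\alpha d_x\succeq t_0e,\qquad b:=v+\alpha d_s\succeq t_0e.$$

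In particular, $x_+,s_+\succ0$. Comparing (6) with (3) for the new pair gives

$$a=P(w^{-1/2})P(w_+^{1/2})v_+,\qquad b=P(w^{1/2})P(w_+^{-1/2})v_+.$$

So Lemma 2 applies with $y=v_+$ and $m=\frac12(a+b)=v-\frac\alpha2\psi'(v)$. It shows that $t_0\le\lambda_i(v_+)\le\lambda_i(m)$ for all $i$. By (13), Lemma 2(iii) and (5),

$$\begin{aligned}\Psi(v_+)-\Psi(m)&=\sum_{i=1}^r\int_{\lambda_i(v_+)}^{\lambda_i(m)}(-\psi'(t))\,dt\le\frac L2\big(\|m\|^2-\|v_+\|^2\big)\\&=\frac{L\alpha^2}8\|d_x-d_s\|^2\le\frac{L\alpha^2\delta^2}2.\end{aligned}\tag{14}$$

The eigenvalues of $m$ are, in some order, the numbers $\lambda_i(v)-\frac\alpha2\psi'(\lambda_i(v))$. They lie in $[t_0,\infty)$, as do those of $v$. Taylor's formula for $\psi$ and (13) give

$$\Psi(m)-\Psi(v)\le\Big(-\frac\alpha2+\frac{L\alpha^2}8\Big)\sum_{i=1}^r\psi'(\lambda_i(v))^2=-2\alpha\delta^2+\frac{L\alpha^2\delta^2}2.\tag{15}$$

Add (14) and (15), and use $L\alpha\le1$. □

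**Corollary 7** *Let $(x,s)$ be strictly feasible, with $\Psi=\Psi(v)\ge1$. The step size $\tilde\alpha$ preserves strict feasibility, and*

$$\Psi(v)-\Psi(v_+)\ge\tilde\alpha\delta^2\ge\frac{\pi\sqrt\Psi}{576\,N(\sqrt\Psi/6)}.$$

*Proof* By (11), $\delta\ge\sqrt{\Psi/2}\ge1/\sqrt2$. Lemma 4 gives $\tilde\alpha\le1/L$, so Theorem 6 applies. Since $4\delta+1\le\frac{11}2\delta$ and $1\le\frac8\pi\delta N(\delta)$, we have $1/\tilde\alpha\le\frac{96}\pi\delta N(\delta)$. As $\delta/N(\delta)$ is nondecreasing and $\delta\ge\sqrt\Psi/6$,

$$\tilde\alpha\delta^2\ge\frac\pi{96}\,\frac\delta{N(\delta)}\ge\frac\pi{96}\,\frac{\sqrt\Psi/6}{N(\sqrt\Psi/6)}.\qquad\square$$

We weakened $\sqrt{\Psi/2}$ to $\sqrt\Psi/6$ only to match the form of the bounds in [11].

## 7 Iteration Complexity

**Theorem 8** *Let $M$ be monotone, $p,q,\tau\ge1$, $0<\theta<1$ and $0<\epsilon<r\mu^0$. Suppose that $(x^0,s^0)$ is strictly feasible and $\Psi(v^0)\le\tau$. Then all iterates of the algorithm are strictly feasible. If $\Psi_0$ is the value of $\Psi$ just after an update of $\mu$, the number $K$ of inner iterations in that outer iteration satisfies*

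$$K\le\frac{1152}\pi\,N\Big(\frac{\sqrt{\Psi_0}}6\Big)\sqrt{\Psi_0}.\tag{16}$$

*With $\overline\Psi$ as in Lemma 5, the total number of inner iterations is at most*

$$\frac{1152}\pi\,N\Big(\frac{\sqrt{\overline\Psi}}6\Big)\sqrt{\overline\Psi}\,\Big\lceil\frac1\theta\log\frac{r\mu^0}\epsilon\Big\rceil.\tag{17}$$

*The same holds for any step rule that preserves strict feasibility and decreases $\Psi$ by at least $\tilde\alpha\delta^2$.*

*Proof* Let $\Psi_j$ be the value of $\Psi$ after $j$ inner iterations, and put $\omega=\pi/(576N(\sqrt{\Psi_0}/6))$. As long as $\Psi_j>\tau$, Corollary 7 shows that the next iterate is strictly feasible and that $\Psi$ decreases. Since $N$ is increasing, it also gives $\Psi_j-\Psi_{j+1}\ge\omega\sqrt{\Psi_j}$. Therefore

$$\sqrt{\Psi_j}-\sqrt{\Psi_{j+1}}=\frac{\Psi_j-\Psi_{j+1}}{\sqrt{\Psi_j}+\sqrt{\Psi_{j+1}}}\ge\frac\omega2.$$

Summing over $j$ proves (16).

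Each outer iteration begins with $\Psi(v)\le\tau$, so $\Psi_0\le\overline\Psi$ by Lemma 5. Since $1-\theta<\exp(-\theta)$, there are at most $\lceil\theta^{-1}\log(r\mu^0/\epsilon)\rceil$ outer iterations. This proves (17). □

Inequality (16) is Theorem 29 of [11] with $1152$ in place of $3072$. Indeed, the value of $\gamma$ at $\delta=\sqrt{\Psi_0}/6$ is the quantity $\gamma_0$ of that theorem.

For the asymptotic bounds we use the customary normalization $\mu^0=1$ and take $r\ge2$ and $\epsilon\le1$.

**Corollary 9** *Under the assumptions of Theorem 8, the following hold.*

(i) *(Large updates.) Let $\theta\in(0,1)$ and $q\ge1$ be fixed, $\tau=O(r)$, and $p=\log\big(\pi(1+\frac23\sqrt{\Psi_{\rm L}})\big)$. Then the algorithm needs $O(\sqrt r\log r\log\frac r\epsilon)$ iterations.*

(ii) *(Small updates.) Let $\theta=\Theta(1/\sqrt r)$ be bounded away from $1$, and let $\tau,p,q=O(1)$. Then the algorithm needs $O(\sqrt r\log\frac r\epsilon)$ iterations.*

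*Proof* In case (i), $\overline\Psi\le\Psi_{\rm L}=O(r)$ and $1<p=O(\log r)$. At $\delta=\sqrt{\overline\Psi}/6$ we have $\gamma\le2$ and $\sigma\le1$, so

$$N\le2+2\pi+8q(1+2p)=O(\log r).$$

In case (ii), $\overline\Psi\le\Psi_{\rm S}=O(1)$, so $N(\sqrt{\overline\Psi}/6)=O(1)$. Both claims now follow from (17). □

*Remark 10* Two points differ from the presentation in [11]. For large updates, that paper takes the same $p$ but sets $q=\log\gamma_0\le\log2$, which is outside its range $q\ge1$. Any fixed $q\ge1$ serves the purpose. For small updates, it abbreviates its explicit bound to $O(\sqrt{pqr}\log\frac r\epsilon)$. This omits the factor $N\ge4q(1+p)$, so we assert the abbreviated form only for bounded $p$ and $q$, as in the final statement of [11]. The explicit bound (17) holds for all $p,q\ge1$.

## 8 Conclusion

We have proved the large- and small-update bounds of [11] for the original algorithm and step size. The lack of a common Jordan frame is handled entirely by Lemma 2, which follows from the law of inertia. The remaining estimates use only norms and calculus in one variable.

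The proof of Theorem 6 does not depend on the formula (7). It needs only that $\psi''$ is continuous, positive and nonincreasing, that $-\psi'(t)\le t\psi''(t)$, and that $\psi'$ takes every negative value. It can therefore replace the usual analysis of an inner iteration for any kernel function with these properties.
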